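\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cp{\mathcal{P}}
\def\cb{\mathcal{B}}
\def\cn{\mathcal{N}}
\def\cc{\mathcal{C}}
\def\ck{\mathcal{K}}
\def\cm{\mathcal{M}}
\def\ct{\mathcal{T}}

\begin{document}

\begin{center}
{\large\bf The trajectory of an analog computer for Gaussian linear programming:\\ a scaling limit along a random conic}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The Faybusovich flow, which solves Linear Programming (LP) problems with $n$ variables and $m$ equality constraints, is studied for the Gaussian ensemble of solvable problems, in the limit $m/n\to r\in(0,1)$. The feasible polyhedron is shown to be a thin needle. Its shadow on a natural plane is asymptotically bounded by an ellipse or a hyperbola with an explicit distribution. The flow is started at the point of maximal entropy, or at any interior point of norm $O(\sqrt m)$ whose coordinates are at least an inverse power of $m$. The trajectory itself then has a scaling limit: on the time scale $\sqrt m$, one degree of freedom moves along the conic. For $\sqrt m\ll t\le m^{3/2-\kappa}$, with any fixed $\kappa>0$, the distance to the optimum and the error in the cost follow the laws $1/t$ and $1/t^2$, with explicit amplitudes. For $m^{-1/2+\kappa}\le\epsilon\ll\sqrt m$, the time needed to settle within Euclidean distance $\epsilon$ of the optimum is, to leading order, $(n-m)/\epsilon$ times an explicit random variable.
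\end{abstract}

In analog computation the answer to a problem is a fixed point of a dynamical system, and one pays for it by waiting until the state has come close. Near the fixed point the approach is exponential, at a rate given by linearization. In a large system, however, the region where linearization holds may be so small that almost the entire computation takes place outside it. The performance of the device is then a property of the nonlinear trajectory.

A statistical theory of such a device was proposed by Ben-Hur, Feinberg, Fishman and Siegelmann \cite{letter,bffs}, for the flow of Faybusovich \cite{fay} acting on Gaussian LP problems. They calculated the distribution of the linearized rate and found a scaling function. They also estimated the computation time, by freezing the basic variables at their final values in a formal solution of the flow. From simulations of this estimate they conjectured that a vicinity of the optimum is reached in time $O(n\log n)$ with high probability. The simulations were extended to other ensembles in \cite{aff}. All these quantities are computed at the optimal vertex. In this letter we ask whether \emph{the trajectory itself} obeys a scaling law. We prove that it does, and we find the law.

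The results on the trajectory that are known to us hold instance by instance. The error in the cost is at most the relative entropy between the optimum and the initial point, divided by $t$ \cite{abb}. It eventually decays exponentially \cite{csm}, and there are explicit exponential bounds that apply after a waiting time depending on the instance \cite{weed,mcm}. On the probabilistic side, the optimal value is known asymptotically for Gaussian ensembles that are feasible by construction \cite{value}, and mean values of geometric functionals are known for the cones cut out by random hyperplanes \cite{cones}. These results do not determine the motion. In the present ensemble, for example, the general bound on the error in the cost is of order $m/t$, while the true error will turn out to be of order $m^{3/2}/t^2$.

The problem to be solved is
\begin{equation}\label{lp}
\max\{c^Tx:\ x\in P\},\qquad P=\{x\in\R^n:\ Ax=b,\ x\ge0\},
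\end{equation}
with $A\in\R^{m\times n}$. The device integrates
\begin{equation}\label{flow}
\frac{dx}{dt}=\bigl[X-XA^T(AXA^T)^{-1}AX\bigr]c,\qquad X={\rm Diag}(x_1,\dots,x_n),
\end{equation}
from a point of $P$ with positive coordinates. The ensemble is that of \cite{letter}: the entries of $(A,b,c)$ are independent standard Gaussian variables, conditioned on the existence of an optimal solution. Its probability measure is denoted by $\cp$. All limits are taken as $m,n\to\infty$ with $m/n\to r\in(0,1)$. We write $|\cdot|$ for the Euclidean norm, $O_P(1)$ for a quantity bounded in probability, and $o_P(1)$ for one that tends to zero in probability.

Almost surely the optimal vertex $x^*$ is unique and has $m$ positive coordinates. Their indices form the basic set $\cb$, the others form the set $\cn$, and $A=(N,B)$ accordingly. The dual optimum is $y^*=B^{-T}c_\cb$. The linearized rates are the components of $\Delta=N^Ty^*-c_\cn>0$, and $c^Tx^*-c^Tx=\Delta^Tx_\cn$ whenever $Ax=b$. Only three numbers of the instance will survive in the limit:
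\begin{equation}\label{param}
p=\frac{\sqrt m}{|x^*|},\qquad q=\frac{\sqrt m}{|y^*|},\qquad \chi=\frac{c^Tx^*}{\sqrt m}.
\end{equation}
Their separate distributions follow from the known Cauchy law of $B^{-1}b$ (see \cite{feinberg}). We need the joint one.

\begin{proposition}\label{prop}
The variables $\chi$, $R_1=p\sqrt{1+\chi^2}$ and $R_2=q\sqrt{1+\chi^2}$ converge jointly in distribution to three independent variables. The first is standard Cauchy, and the other two have the Rayleigh density $Re^{-R^2/2}$, $R>0$.
\end{proposition}

We first describe the phase space. For $x\in P$ write
\begin{equation}\label{coord}
x=ux^*+\delta,\quad \delta\perp x^*,\qquad u=1+\theta,\qquad z=\frac{c^Tx^*-c^Tx}{\sqrt m}.
\end{equation}
Thus $\theta$ is the error in the overall scale of $x$, and $z\ge0$ is the error in the cost. We call $(\theta,z)$ the \emph{shadow} of $x$. Put
\[
Q(\theta,z)=\theta^2+(z+\chi\theta)^2,\qquad \Lambda=\frac{n-m}{m}\,\frac qp ,
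\]
and consider the convex region
\begin{equation}\label{conic}
\cc=\{(\theta,z):\ z\ge0,\ \ Q(\theta,z)\le2\Lambda z(1+\theta)\}.
\end{equation}
Its boundary is a conic, tangent to the $\theta$ axis at the origin. The shadow of $P$ is close to $\cc$, and it remains so under a very strong magnification of the origin.

\begin{theorem}\label{shape}
Fix $\kappa,\alpha\in(0,1)$ and let $z_0=m^{-2+\kappa}$. There is a constant $C$ such that the following hold with probability tending to one.

{\rm(a)} Every $x\in P$ has $u>0$ and satisfies, with $\bar z=\max(z,uz_0)$,
\begin{align}
Q(\theta,z)+\tfrac12\bigl(|x_\cn|-\sqrt{2\Lambda u\bar z}\,\bigr)^2&\le(2+\alpha)\Lambda u\bar z,\label{outer}\\
|\delta|&\le C\,m^{1/6}\,(\Lambda u^2\bar z/p)^{1/3}.\label{thin}
\end{align}

{\rm(b)} Every $(\theta,z)$ with $u>0$, $z\ge uz_0$ and $Q(\theta,z)\le(2-\alpha)\Lambda uz$ is the shadow of a point of $P$.
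\end{theorem}

By (\ref{outer}), $\bar z/u=O_P(1)$ uniformly on $P$. Hence (\ref{thin}) says that all feasible points lie within an angle $O_P(m^{-1/3})$ of $x^*$: the polyhedron, of dimension $n-m$, is a needle. The exponent $2$ in $z_0$ cannot be increased, because below that scale the corner at $x^*$ becomes visible (Appendix C).

The conic is an ellipse if $\Lambda^2-2\Lambda\chi<1$, and a branch of a hyperbola if the inequality is reversed. In the limit, by Proposition \ref{prop}, the first case has probability $1-\frac2\pi\arctan\Lambda$ given $\Lambda$, and $\Lambda>\lambda$ has probability $k^2/(k^2+\lambda^2)$ with $k=(1-r)/r$. The probability of an ellipse therefore tends to
\[
1-\frac2\pi\int_0^\infty\frac{k^2\,d\lambda}{(1+\lambda^2)(k^2+\lambda^2)}=r .
\]
This can be checked against an exact count. The coordinate hyperplanes cut $\{Ax=b\}$ into cells, which by sign symmetry are equally likely to be $P$. The cost is bounded above on $\binom nm$ cells, one for each vertex, and $\binom{n-1}{m-1}$ cells are bounded \cite{buck}. So $P$ is bounded with probability exactly $m/n$.

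We turn to the dynamics. Two kinds of initial conditions are allowed, and each is summarized by one number $L$.
\begin{itemize}
\item[(I)] $x(0)$ is any point of $P$ with $|x(0)|=O_P(\sqrt m)$ and, with probability tending to one, $\min_jx_j(0)\ge m^{-C}$ for some constant $C$. It may depend on the instance in an arbitrary way. Here $L=\log(|x(0)|/|x^*|)$.
\item[(II)] $x(0)$ maximizes the entropy $\sum_j(x_j-x_j\log x_j)$ on $P$. Here $L=\log p-\ell_0$, where $\ell_0=\frac12(\log2-\gamma)$ and $\gamma$ is Euler's constant.
\end{itemize}
In case (II) the vector $\log x(0)$ lies in the row space of $A$, so the contribution of the initial condition, which is neglected in \cite{letter,bffs}, vanishes exactly. The scaling variable for time is
\begin{equation}\label{tau}
\tau=\sqrt{\frac\pi2}\;\frac{p\,t}{\sqrt m}.
\end{equation}
For $\tau>0$ let $(\theta_\tau,z_\tau)$ be the point of $\cc$ that minimizes
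\begin{equation}\label{reduced}
\tau z+\varphi(1+\theta),\qquad \varphi(u)=u(\log u-1-L).
\end{equation}
It lies on the lower arc of the conic,
\[
z=Z(\theta)=\Lambda u-\chi\theta-\sqrt{(\Lambda u-\chi\theta)^2-(1+\chi^2)\theta^2},
\]
and is determined by the single equation
\begin{equation}\label{scalar}
\tau Z'(\theta_\tau)+\log(1+\theta_\tau)=L .
\end{equation}
Our main result is that this equation replaces the $n$ equations (\ref{flow}).

\begin{theorem}\label{traj}
Assume {\rm(I)} or {\rm(II)}, and fix $\kappa\in(0,1)$ and $t_0>0$. Uniformly for $t_0\sqrt m\le t\le m^{3/2-\kappa}$,
\begin{align}
|x(t)-(1+\theta_\tau)x^*|&=o_P(1)\,|x^*|/\tau,\label{t1}\\
c^Tx^*-c^Tx(t)&=\sqrt m\,\bigl(z_\tau+o_P(1)/\tau^2\bigr),\label{t2}\\
|x_\cn(t)|&=\sqrt{Q(\theta_\tau,z_\tau)}+o_P(1)/\tau.\label{t3}
\end{align}
\end{theorem}

The reason is that $x(t)$ optimizes a combination of cost and entropy, and on a needle the entropy depends essentially on $\theta$ alone. Near the origin the conic is the parabola $z=(1+\chi^2)\theta^2/(2\Lambda)$, so that $\theta_\tau$ is of order $1/\tau$ and $z_\tau$ of order $1/\tau^2$. The errors in Theorem \ref{traj} are smaller than these, and the theorem therefore also determines the relaxation and the computation time
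\[
T_\epsilon=\inf\{t:\ |x(t')-x^*|\le\epsilon\ \hbox{ for all }t'\ge t\}.
\]

\begin{theorem}\label{time}
Assume {\rm(I)} or {\rm(II)}, fix $\kappa\in(0,1)$, and let $W=R_2/R_1^3$. If $t_m/\sqrt m\to\infty$, then uniformly for $t_m\le t\le m^{3/2-\kappa}$,
\begin{align}
|x(t)-x^*|&=\frac{n-m}{t}\Bigl(\sqrt{2/\pi}\,|L|\,W+o_P(1)\Bigr),\label{p1}\\
c^Tx^*-c^Tx(t)&=\frac{(n-m)\sqrt m}{t^2}\Bigl(L^2W/\pi+o_P(1)\Bigr),\label{p2}\\
|x_\cn(t)|&=\frac{n-m}{\sqrt m\;t}\Bigl(\sqrt{2/\pi}\,|L|\,R_1W+o_P(1)\Bigr).\label{p3}
\end{align}
If $m^{-1/2+\kappa}\le\epsilon=o(\sqrt m)$, then
\begin{equation}\label{Teps}
\frac{\epsilon\,T_\epsilon}{n-m}=\sqrt{2/\pi}\,|L|\,W+o_P(1).
\end{equation}
\end{theorem}

The amplitudes vanish only with $L$. In case (I) this means that the initial point already has the norm of the optimum. In case (II) it has probability zero in the limit, and Proposition \ref{prop} gives the distribution of the computation time explicitly. Indeed, $(p,g)=(p,p\chi)$ is asymptotically a standard Gaussian vector in a half plane, independent of $R_2$. Integrating over $R_2$ we find, for $\epsilon$ as in Theorem \ref{time} and a fixed value of the scaling variable $x_T=\epsilon t/(n-m)$,
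\begin{equation}\label{scaling}
\cp(T_\epsilon>t)\ \longrightarrow\ \frac1\pi\int_0^\infty\!dp\int_{-\infty}^\infty\!dg\;
\exp\left(-\frac{p^2+g^2}{2}-\frac{\pi\,x_T^2\,(p^2+g^2)^3}{4(\log p-\ell_0)^2}\right).
\end{equation}
This function does not depend on $r$. The limiting distribution has no mean, since $R_1^{-3}$ is not integrable at zero and $|L|\ge1$ for $R_1\le1/e$.

For fixed $\epsilon$, equation (\ref{Teps}) gives $T_\epsilon=O_P(n)$. Thus, when the vicinity of the optimum is a ball of fixed radius and the flow starts as in (I) or (II), the high probability bound $O(n\log n)$ conjectured in \cite{bffs} holds for the actual flow. The logarithm may even be replaced by any function tending to infinity. The weaker requirement used in \cite{letter}, that $x_i(t)<\epsilon$ for all $i\in\cn$, is met for fixed $\epsilon$ from a time $O_P(\sqrt n)$ on (Appendix D). These statements concern approximate solutions. We make no claim on the time needed to identify the set $\cb$ exactly, or to prepare the initial point.

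To summarize, scaling in this model extends from numbers attached to the fixed point to the motion of the device. The $mn+m+n$ input data enter the limit through three numbers, the initial condition through one, and the state through the single variable $\theta$. Every instance converges exponentially in the end, yet a large instance with $L$ bounded away from zero relaxes as a power law from time $\sqrt m$ almost up to time $m^{3/2}$. In that range the vertices are too dense to be resolved, and the flow optimizes over a smooth body. This resembles a finite system at a critical point, where algebraic decay persists until the size of the system is felt.

Several questions remain. Our proofs use the Gaussian distribution in an essential way: does the conic survive in the other ensembles of \cite{aff}? What is the limiting motion when $t$ is of order $m^{3/2}$, where individual vertices should reappear? Which other flows for optimization reduce to finitely many degrees of freedom on random inputs? The proofs occupy the four appendices.

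\appendix
\section*{Appendix A: The ensemble seen from the optimal vertex}

Put $d=n-m$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(m^{-k})$ for every $k$. The letter $C$ denotes constants that may change from line to line.

As in \cite{bffs}, permutation symmetry allows us to condition on a fixed set $\cb$ being optimal, that is, on $B^{-1}b>0$ and $\Delta>0$. We substitute
\[
b=Bx^*_\cb,\qquad c_\cb=B^Ty^*,\qquad c_\cn=N^Ty^*-\Delta .
\]
The density of $(A,x^*_\cb,y^*,\Delta)$ on $\{x^*_\cb>0,\ \Delta>0\}$ is then proportional to
\begin{equation}\label{dens}
(\det B)^2\exp\Bigl(-\tfrac12\bigl[{\rm tr}\,A^TA+|Bx_\cb^*|^2+|B^Ty^*|^2+|N^Ty^*-\Delta|^2\bigr]\Bigr).
\end{equation}
Let $\rho=|x^*|$, $\eta=|y^*|$ and $e=x^*/\rho$. A rotation of the rows of $(A,b)$ changes neither $P$ nor the flow, so we may take $y^*=\eta e_m$, where $e_m$ is the last coordinate vector of $\R^m$.

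In the exponent of (\ref{dens}), each of the first $m-1$ rows of $B$ appears with the quadratic form $I+x_\cb^*x_\cb^{*T}$, and the last row with $(1+\eta^2)I+x_\cb^*x_\cb^{*T}$. The last row $v$ of $N$ appears through
\[
|v|^2+|\eta v-\Delta|^2=(1+\eta^2)\Bigl|v-\frac{\eta\Delta}{1+\eta^2}\Bigr|^2+\frac{|\Delta|^2}{1+\eta^2}.
\]
Let $\tilde A$ be $A$ with its last row multiplied by $\sqrt{1+\eta^2}$, and let $\nu^2=(1+\rho^2)(1+\eta^2)/(1+\rho^2+\eta^2)$. Define $f\in\R^{m-1}$, $\xi\in\R$ and a linear map $\Gamma:e^\perp\to\R^m$ by
\begin{equation}\label{rep}
\tilde Ae=\frac{(f,\nu\xi)}{\sqrt{1+\rho^2}},\qquad
\tilde A\delta=\Gamma\delta+\frac{\eta\,\Delta^T\delta_\cn}{\sqrt{1+\eta^2}}\,e_m\quad(\delta\perp e).
\end{equation}
The exponential in (\ref{dens}) is exactly the standard Gaussian weight of $(f,\xi,\Gamma,\Delta/\sqrt{1+\eta^2})$. The Jacobian of the change to these variables is
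\[
[(1+\rho^2)(1+\eta^2)]^{-(m-1)/2}(1+\rho^2+\eta^2)^{-1/2}.
\]
Moreover $(\det B)^2=D^2/[(1+\rho^2)(1+\eta^2)]$, where $D$ is the determinant of the matrix formed by the column $(f,\nu\xi)$ and by the restriction of $\Gamma$ to $e^\perp\cap\R^\cb$.

Let $\E_0$ denote the average over standard Gaussian $(f,\Gamma)$. Up to sign, $D$ is the volume spanned by the first $m-1$ rows of its matrix, times the component of the last row along their normal. The normal is uniformly distributed and independent of the volume. The squared volume is a product of independent chi-square variables with $2,\dots,m$ degrees of freedom, so it has mean $m!$ and second moment $(m!)^2(m+1)(m+2)/6$. The normal component has second moment $(m-1+\nu^2\xi^2)/m$, and its fourth moment is at most $9$ times the square of this. Therefore
\begin{equation}\label{mom}
\E_0D^2=(m-1)!\,(m-1+\nu^2\xi^2),\qquad \E_0D^4\le Cm^2(\E_0D^2)^2 .
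\end{equation}
Let $\cp_0$ be the measure under which $(x^*,\eta,\xi,\Delta)$ has its true distribution, while $(f,\Gamma)$ is conditionally standard Gaussian. Then $d\cp/d\cp_0=D^2/\E_0D^2$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{transfer}
\cp(\mathcal E)\le Cm\,\cp_0(\mathcal E)^{1/2}
\end{equation}
for every event $\mathcal E$. Whatever holds w.o.p.\ for $\cp_0$ thus holds w.o.p.\ for $\cp$.

Under both measures, $e$, $\Delta/\sqrt{1+\eta^2}$ and $(\rho,\eta,\xi)$ are independent, and $e$ is uniform on the positive part of the unit sphere of $\R^\cb$. Multiplying $e$ by the length of an auxiliary independent Gaussian vector of $\R^m$, we may write
\begin{equation}\label{UV}
x^*_\cb=\varrho\,U,\qquad \Delta=\frac md\sqrt{1+\eta^2}\;V,\qquad \varrho=\rho/|U| .
\end{equation}
Here the $U_j$ and the $mV_i/d$ are independent absolute values of standard Gaussian variables. Note that $\varrho=(1+o(1))/p$ w.o.p.

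\begin{proof}[Proof of Proposition \ref{prop}]
Put $\Sigma_m^2=p^2+q^2+p^2q^2/m$ and $\Pi_m=(1+p^2/m)(1+q^2/m)$. Since $c^Tx^*=y^{*T}Ax^*$, equation (\ref{rep}) gives $\chi=\xi/\Sigma_m$. We multiply the radial factor $(\rho\eta)^{m-1}$, the Jacobian and the mean of $(\det B)^2$, and pass from $(\rho,\eta)$ to $(p,q)$. The density of $(p,q,\xi)$ is found to be proportional to
\[
\Pi_m^{-(m+1)/2}\,\frac{pq}{\Sigma_m}\Bigl(1-\frac1m+\frac{\Pi_m\xi^2}{\Sigma_m^2}\Bigr)e^{-\xi^2/2}.
\]
Let $\Sigma^2=p^2+q^2$. For $m\ge12$ this expression is bounded by the integrable function
\[
[(1+p^2/12)(1+q^2/12)]^{-3}(\Sigma+\xi^2/\Sigma)e^{-\xi^2/2}.
\]
By dominated convergence, and the substitution $\xi=\Sigma\chi$, the limiting distribution of $(p,q,\chi)$ is
\[
\frac1\pi\,pq\,(1+\chi^2)\,e^{-(1+\chi^2)(p^2+q^2)/2}\,dp\,dq\,d\chi
=R_1R_2\,e^{-(R_1^2+R_2^2)/2}\,dR_1\,dR_2\,\frac{d\chi}{\pi(1+\chi^2)}.\qedhere
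\]
\end{proof}

\section*{Appendix B: A paraboloid in a Gaussian kernel}

We use three known facts about a matrix $G$ with independent standard Gaussian entries. Below, $g$ and $h$ are independent standard Gaussian vectors in its target space and in its domain.

\emph{Gordon's inequality and its convex converse} \cite{gordon,stojnic,toh}. If $\ct$ is a countable union of compact sets, then
\begin{equation}\label{G1}
\Pr(\ct\cap\ker G\ne\emptyset)\le2\Pr(|g||v|\le h^Tv\ \hbox{ for some }v\in\ct).
\end{equation}
If $\ct$ is compact and convex, then
\begin{equation}\label{G2}
\Pr(\ct\cap\ker G=\emptyset)\le2\Pr(|g||v|>h^Tv\ \hbox{ for all }v\in\ct).
\end{equation}
For compact $\ct$ these are inequalities (16) and (21) of \cite{toh} for $\min_\ct|Gv|$, with the threshold decreasing to zero. Increasing unions give the general case of (\ref{G1}).

\emph{Pseudo-inverses} \cite[Proposition 10.4]{hmt}. If $G$ is $m\times(m-k)$ with $4\le k\le m-2$, then, except with probability $C2^{-k}$,
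\begin{equation}\label{pinv}
\|G^\dagger\|_{\rm HS}\le C\sqrt{m/k},\qquad\|G^\dagger\|\le C\sqrt m/k .
\end{equation}

\emph{Chevet's inequality} \cite[Theorem 8.7.1]{vershynin}. If $M$ is a fixed matrix and $\ct$ lies in the ball of radius $r_0$ about the origin, then
\begin{equation}\label{chevet}
\E\sup_{v\in\ct}|MGv|\le C\Bigl(r_0\|M\|_{\rm HS}+\|M\|\,\E\sup_{v\in\ct}h^Tv\Bigr).
\end{equation}

Let $U,V$ be distributed as in (\ref{UV}), and let $G$ be an independent standard Gaussian $m\times(n+2)$ matrix. Define the convex set
\[
\ck=\{(w,a)\in\R^n\times\R^2:\ G(w,a)=0,\ \ w_\cb\ge-U,\ \ w_\cn\ge0,\ \ U^Tw_\cb=0\}.
\]

\begin{lemma}\label{key}
Fix $\kappa,\alpha\in(0,1)$. W.o.p.\ the following hold for all $s\in[m^{-2+\kappa},\log m]$.

{\rm(i)} If $(w,a)\in\ck$ and $V^Tw_\cn\le s$, then
\[
|a|^2+\tfrac12\bigl(|w_\cn|-\sqrt{2s}\,\bigr)^2\le(2+\alpha)s,\qquad |w|\le Cm^{1/6}s^{1/3}.
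\]

{\rm(ii)} If $|a|^2\le(2-\alpha)s$, there is a $w$ with $(w,a)\in\ck$ and $V^Tw_\cn=s$.
\end{lemma}

The test vector in the proof is of the thresholding type familiar from calculations of Gaussian widths \cite{almt}. For small $s$, a comparison applied to all $m$ rows would drown in the fluctuations of $|g|^2$. We therefore first eliminate the variables that are far from their bounds.

\begin{proof}
In Steps 1--4 we fix one $s\in[m^{-2+\kappa},2\log m]$. All estimates are uniform in $s$.

\emph{Step 1: elimination.} Define $\sigma$ by
\[
s=m\sigma^3/(3\pi),
\]
so that $m\sigma\ge m^{\kappa/3}$ and $\sigma\le m^{-1/4}$ for large $m$. Let
\[
\ell=\log^2m,\qquad I=\{j\in\cb:U_j\le\sigma\ell\},\qquad J=\cb\setminus I,\qquad K=\#I .
\]
By Chernoff's bound, w.o.p.\ both $K$ and $\#\{i:V_i\le\sigma\ell\}$ are of exact order $m\sigma\ell$, and $|U_J|^2\ge m/2$. In particular $K\sigma^2$ is of exact order $s\ell$.

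Let $E=\{w\in\R^J:w\perp U_J\}$, a subspace of dimension $m-K-1$. Decompose $(w,a)=w_E+v$ with $w_E\in E$ and $v\in E^\perp$. In orthonormal coordinates,
\[
v=(w_I,w_\cn,\omega,a),\qquad \omega=U_J^Tw_J/|U_J| .
\]
Condition on $U,V$. Rotate $\R^m$, in a way that depends only on the subspace $G(E)$, so that this subspace is spanned by the last $m-K-1$ coordinate vectors. The equation $G(w,a)=0$ becomes
\begin{equation}\label{elim}
G_1v=0,\qquad w_E=-MG_2v .
\end{equation}
Here $G_1$ and $G_2$ are standard Gaussian with $K+1$ and $m-K-1$ rows, $M$ is the inverse of the rotated map $G|_E$ on its range, and the three are independent. The distribution of $M$ is invariant under left multiplication by orthogonal maps of $E$. By (\ref{pinv}), w.o.p.
\begin{equation}\label{M}
\|M\|_{\rm HS}\le C\sqrt{m/K},\qquad\|M\|\le C\sqrt m/K .
\end{equation}
We shall apply (\ref{G1}) and (\ref{G2}) to $G_1$ conditionally on $U,V$, and then average over $U,V$.

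\emph{Step 2: the test vector.} Let $g\in\R^{K+1}$ and $h\in E^\perp$ be the Gaussian vectors of the comparison. Put
\[
w_j^0=\max(\sigma h_j,-U_j)\quad(j\in I),\qquad w_i^0=(\sigma h_i-V_i)_+\quad(i\in\cn),
\]
and
\[
S_1=V^Tw^0_\cn,\quad S_2=|w^0_\cn|^2,\quad
S_3=\sum_{j\in I}U_j(-\sigma h_j-U_j)_+,\quad S_4=\sum_{j\in I}(-\sigma h_j-U_j)_+^2 .
\]
We claim that w.o.p.
\begin{equation}\label{S}
S_1,\,S_3=(1+o(1))s,\qquad S_2,\,S_4=(2+o(1))s .
\end{equation}
Attach auxiliary Gaussian variables $h_j$ to the indices in $J$, and discard all terms whose Gaussian variable exceeds $\log m$ in absolute value. W.o.p.\ nothing is discarded. The remaining terms vanish for $j\in J$, so each sum can be taken over all of $\cb$ or $\cn$. It is then a sum of independent terms in $[0,\sigma^2\log^2m]$. On $[0,\sigma\ell]$, both the points $U_j$ and the points $V_i$ have total density $(1+o(1))m\sqrt{2/\pi}$. For a standard Gaussian $h_1$ we have $\E(h_1)_+^3=\sqrt{2/\pi}$, and
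\[
\int_0^\infty y(\sigma h_1-y)_+\,dy=\frac{\sigma^3(h_1)_+^3}{6},\qquad
\int_0^\infty(\sigma h_1-y)_+^2\,dy=\frac{\sigma^3(h_1)_+^3}{3}.
\]
Hence the means are as in (\ref{S}). Since $s/(\sigma^2\log^2m)\ge m^{\kappa/4}$ for large $m$, Chernoff's bound proves the claim.

Also, w.o.p.\ $|g|^2$ and $|h_I|^2$ are within $\sqrt K\log m$ of $K$, and the last three coordinates of $h$ have norm at most $\log m$. We note that $\sigma^2\sqrt K\log m=o(s)$ and $\sigma\log m=o(\sqrt s)$. Put $R=\sigma|g|$. The identity $|w_I^0|^2=\sigma^2|h_I|^2-2S_3-S_4$ gives
\begin{equation}\label{norms}
|w_I^0|^2=R^2-(4+o(1))s,\qquad R=(1+o(1))\sigma\sqrt K .
\end{equation}

\emph{Step 3: proof of {\rm(i)}.} Let $\ct=\{v:\ w_I\ge-U_I,\ w_\cn\ge0,\ V^Tw_\cn\le s\}$. For $v\in\ct$ put $\beta^2=|w_\cn|^2+\omega^2+|a|^2$. We have $\sigma h_j-w_j^0=-(-\sigma h_j-U_j)_+$ on $I$, and $\sigma h_i-w_i^0\le V_i$ on $\cn$. Therefore
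\begin{equation}\label{master}
\sigma h^Tv\le|w_I^0||w_I|+|w_\cn^0||w_\cn|+S_3+s+o(\sqrt s)\,\beta .
\end{equation}
On the other hand, by the Cauchy--Schwarz inequality in the plane,
\[
\sigma|g||v|=R\sqrt{|w_I|^2+\beta^2}\ge|w_I^0||w_I|+\beta\sqrt{R^2-|w_I^0|^2}.
\]
Suppose that $|g||v|\le h^Tv$. The last two inequalities, together with (\ref{S}) and (\ref{norms}), give
\[
(2-o(1))\beta\le\sqrt2\,|w_\cn|+(2+o(1))\sqrt s .
\]
Since $|w_\cn|\le\beta$, it follows that $\beta\le4\sqrt s$. Squaring the inequality then yields
\begin{equation}\label{ell}
|a|^2+\tfrac12\bigl(|w_\cn|-\sqrt{2s}\,\bigr)^2\le(2+o(1))s\le(2+\alpha)s .
\end{equation}
Inequality (\ref{master}) also gives $(R-|w_I^0|)|v|\le Cs$, while $R-|w_I^0|\ge s/R$ by (\ref{norms}). Thus
\begin{equation}\label{r0}
|v|\le r_0:=C_1\sigma\sqrt K
\end{equation}
for a constant $C_1\ge2$. Now apply (\ref{G1}) to the set of $v\in\ct$ that violate the last bound in (\ref{ell}) or the bound (\ref{r0}). We conclude that w.o.p.\ both bounds hold on all of $\ct\cap\ker G_1$.

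It remains to bound $w_E$. Let $\ct_0=\ct\cap\{|v|\le r_0\}$. Using $\sigma h_\cn^Tw_\cn\le|w^0_\cn||w_\cn|+s$, and averaging over $h$ only, we get
\[
\E_h\sup_{\ct_0}h^Tv\le r_0\sqrt{K+3}+\frac{r_0\sqrt{\E_hS_2}+s}{\sigma}\le Cr_0\sqrt K ,
\]
because $\E_hS_2\le\sigma^2(\#\{i:V_i\le\sigma\ell\}+1)\le CK\sigma^2$. By (\ref{chevet}) and (\ref{M}), the mean over $G_2$ of $\sup_{\ct_0}|MG_2v|$ is at most $C\sigma\sqrt m$. As a function of $G_2$, this supremum has Lipschitz constant at most $r_0\|M\|\le C\sigma\sqrt{m/K}$. Gaussian concentration gives, w.o.p.,
\begin{equation}\label{wE}
\sup_{v\in\ct_0}|MG_2v|\le C\sigma\sqrt m .
\end{equation}
Since $\sigma\sqrt m=m^{1/6}(3\pi s)^{1/3}$, assertion (i) follows from (\ref{elim}) and (\ref{ell})--(\ref{wE}).

\emph{Step 4: proof of {\rm(ii)} for a fixed $a$.} Let $\ct_1$ consist of the $v\in\ct_0$ that have this value of $a$ and satisfy
\[
V^Tw_\cn=s,\qquad U_I^Tw_I+|U_J|\,\omega=0 .
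\]
This set is compact and convex. Consider
\[
v^0=\Bigl(w_I^0,\ \frac{s}{S_1}w_\cn^0,\ \omega^0,\ a\Bigr),\qquad\omega^0=-U_I^Tw_I^0/|U_J| .
\]
We have $(\omega^0)^2\le2K\sigma^2\ell^2R^2/m=O(s^2\ell^4/m)=o(s)$. By (\ref{S}) and (\ref{norms}),
\begin{align*}
|v^0|^2&=R^2-2s+|a|^2+o(s)\le R^2-\alpha s+o(s),\\
\sigma h^Tv^0&=|w_I^0|^2+S_3+\frac s{S_1}(S_2+S_1)+o(s)=R^2+o(s).
\end{align*}
Thus w.o.p.\ $v^0\in\ct_1$ and $\sigma|g||v^0|\le\frac12(R^2+|v^0|^2)<\sigma h^Tv^0$. By (\ref{G2}), w.o.p.\ $\ct_1\cap\ker G_1$ is not empty.

Let $v$ be its point of least norm, and complete it to a vector of $\ker G$ by (\ref{elim}). Only the constraints $w_j\ge-U_j$ for $j\in J$ remain to be checked. Since $v$ depends only on $(U,V,G_1)$, the direction of $w_E=-MG_2v$ is uniform in $E$. So, by (\ref{wE}), w.o.p.\ every coordinate of $w_E$ is at most $|w_E|\log m/\sqrt m\le C\sigma\log m$ in absolute value. Moreover $|\omega|/|U_J|\le r_0\sqrt{2/m}=o(1)$. For $j\in J$ we have $U_j>\sigma\log^2m$, and hence
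\[
w_j=(w_E)_j+\omega U_j/|U_J|\ge-C\sigma\log m-o(1)U_j\ge-U_j .
\]

\emph{Step 5: uniformity.} Take $\alpha'$ much smaller than $\alpha$, and apply Steps 1--4 with $\alpha'$ to the $O(\log m)$ values $s_k=m^{-2+\kappa}(1+\alpha')^k\le2\log m$. For each $s_k$, let $a$ run over the vertices of a regular polygon, with a large fixed number of sides, inscribed in the circle $|a|^2=(2-\alpha')s_k$. Given $s$, choose $s_k\in[s,(1+\alpha')s]$. Assertion (i) at $s_k$ with $\alpha'$ implies (i) at $s$ with $\alpha$. Assertion (ii) follows by taking convex combinations of the points found at $s_k$ and multiplying them by $s/s_k$, since $\ck$ is convex and contains the origin.
\end{proof}

\section*{Appendix C: The shadow of the polyhedron}

By Proposition \ref{prop} we may confine $(p,q,\chi)$ to a compact subset of $(0,\infty)^2\times\R$, at an arbitrarily small cost in probability. Constants may now depend on this set, except for the one in (\ref{thin}). In particular $\theta^2+z^2\le CQ(\theta,z)$.

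\begin{proof}[Proof of Theorem \ref{shape}]
By (\ref{transfer}) it suffices to prove that the conclusions hold w.o.p.\ under $\cp_0$. Take any $x=ux^*+\delta\in\R^n$ with $\delta\perp x^*$, and put $z=\Delta^Tx_\cn/\sqrt m$. By (\ref{rep}),
\[
\tilde A(x-x^*)=\Gamma\delta+\sqrt m\;Y\cm_1(\theta,z),
\]
where $Y$ is the $m\times2$ matrix with orthonormal columns $(f,0)/|f|$ and $e_m$, and
\[
\cm_1(\theta,z)=\Bigl(\frac{\rho|f|\,\theta}{\sqrt{m(1+\rho^2)}},\ \ \frac{\sqrt{1+\eta^2}}{\eta}\,\chi\theta+\frac{\eta\,z}{\sqrt{1+\eta^2}}\Bigr).
\]
Let $G_0$ be an auxiliary independent standard Gaussian $m\times2$ matrix. Choose an orthogonal matrix $O$, depending only on $(f,G_0)$, with $OY=G_0(G_0^TG_0)^{-1/2}$. Extend $O\Gamma$ to $\R^n$ by an independent Gaussian column in the direction $e$, and append $G_0$. Under $\cp_0$ the resulting $m\times(n+2)$ matrix $G$ is standard Gaussian and independent of $U,V$, and
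\begin{equation}\label{equiv}
Ax=b\iff G\bigl(\delta,\cm(\theta,z)\bigr)=0,\qquad\cm=(G_0^TG_0/m)^{-1/2}\cm_1 .
\end{equation}
W.o.p.\ the linear map $\cm$ differs by $o(1)$ from $(\theta,z)\mapsto(\theta,z+\chi\theta)$. Hence $|\cm(\theta,z)|^2=(1+o(1))Q(\theta,z)$, uniformly in $(\theta,z)$.

For $u>0$ set $(w,a)=(\delta,\cm(\theta,z))/(u\varrho)$. By (\ref{UV}) and (\ref{equiv}), $x\in P$ if and only if $(w,a)\in\ck$. Furthermore,
\begin{equation}\label{dict}
V^Tw_\cn=\frac{\Lambda'z}{u\varrho^2},\qquad
\Lambda'=\frac dm\,\frac{\varrho\sqrt m}{\sqrt{1+\eta^2}}=(1+o(1))\Lambda .
\end{equation}
We use Lemma \ref{key} with $\kappa/2$ and $\alpha/2$.

First we show that $\Lambda'z<u\varrho^2\log m$ everywhere on $P$, which implies $u>0$. This holds at $x^*$. If it failed somewhere, then by convexity of $P$ there would be a point of $P$ with equality. If $u=0$ at that point, then $z=0$, so the point is $x^*$, which is absurd. If $u>0$, then Lemma \ref{key}(i) with $s=\log m$ gives $z^2\le CQ\le Cuz$. Thus $z/u\le C$, again a contradiction for large $m$.

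For $x\in P$ we may therefore apply Lemma \ref{key}(i) with $s=\Lambda'\bar z/(u\varrho^2)$. Multiplying its first inequality by $(u\varrho)^2$ gives (\ref{outer}), and multiplying the second by $u\varrho$ gives (\ref{thin}).

Finally let $(\theta,z)$ be as in (b). Then $z_0\le z/u\le C$, so $s=\Lambda'z/(u\varrho^2)$ lies in the range of the lemma. The vector $a=\cm(\theta,z)/(u\varrho)$ satisfies $|a|^2\le(2-\alpha/2)s$. Let $w$ be given by Lemma \ref{key}(ii), and put $x=ux^*+u\varrho w$. Then $\Delta^Tx_\cn=\sqrt m\,z$ by (\ref{dict}), so $x$ belongs to $P$ and has the required shadow.
\end{proof}

We now check that (b) fails at heights $z=m^{-2-\kappa}$. On $P$ we have $\theta=-\rho^{-2}x_\cb^{*T}B^{-1}Nx_\cn$. Given $(B,b,c_\cb)$, conditioning on $\Delta>0$ only selects the signs of the Gaussian columns $(N_i,c_i)$. Hence, w.o.p.,
\[
|\theta|\le\rho^{-1}\|B^{-1}\|\,\log m\sum_{i\in\cn}x_i\le\rho^{-1}\|B^{-1}\|\,\log m\;\frac{\sqrt m\,z}{\min_i\Delta_i}.
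\]
The conditioning on $B^{-1}b>0$ also only selects signs of columns, so $\|B^{-1}\|=O_P(\sqrt m)$, as for a square Gaussian matrix \cite{edelman}. By (\ref{UV}), or by \cite{letter}, $1/\min_i\Delta_i=O_P(\sqrt m)$. Thus $|\theta|\le O_P(m\log m)\,z$ throughout $P$. At $z=m^{-2-\kappa}$ this is $o_P(\sqrt z)$, whereas (b) would require values of $\theta$ of order $\sqrt z$.

\section*{Appendix D: The motion along the conic}

Let $\bar x=x(0)$ in case (I) and $\bar x=(1,\dots,1)$ in case (II), and put
\[
H(x)=\sum_jx_j\bigl(\log(x_j/\bar x_j)-1\bigr).
\]
In both cases $x(0)$ minimizes $H$ on $P$. We use the known fact \cite{abb,mcm} that
\begin{equation}\label{var}
x(t)\ \hbox{ is the minimizer of }\ H(x)-t\,c^Tx\ \hbox{ on }P .
\end{equation}
Indeed, the minimizer exists since $H$ is superlinear, and its coordinates are positive. It is characterized by $Ax=b$ together with $\log x-\log\bar x-tc\in{\rm range}\,A^T$. Differentiating these conditions gives (\ref{flow}). The matrix in brackets in (\ref{flow}) is positive semidefinite, so $z$ does not increase along the flow.

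We may assume that Theorem \ref{shape} holds with $\alpha=\alpha_m$ tending to zero sufficiently slowly. We keep $(p,q,\chi)$ in a compact set, and in case (I) we keep $|x(0)|/\sqrt m$ bounded and $\min_jx_j(0)\ge m^{-C}$. Then $|\log\bar x_j|\le C\log m$ for all $j$. By (\ref{outer}), $\bar z\le Cu$ and $|u-1|\le Cu$ on $P$, so $u$ is bounded away from zero.

\emph{The entropy on the needle.} Write $\|x^*\|_1=\sum_jx_j^*$. We have exactly
\begin{equation}\label{Hline}
H(ux^*)=\|x^*\|_1\,u(\log u-1-L'),\qquad L'=\frac1{\|x^*\|_1}\sum_{j\in\cb}x_j^*\log\frac{\bar x_j}{x_j^*}.
\end{equation}
By (\ref{UV}) and the law of large numbers, $\|x^*\|_1=(1+o_P(1))\sqrt{2/\pi}\,m/p$. In other words,
\begin{equation}\label{tau2}
t\sqrt m/\|x^*\|_1=(1+o_P(1))\,\tau .
\end{equation}
Let $m^{-1+\kappa}/C\le\mu\le C$, and let $x\in P$ satisfy $u\le C$ and $z\le C\mu^2$. Since $z_0=o(\mu^2)$, inequality (\ref{thin}) gives $|\delta|\le Cm^{1/6}\mu^{2/3}$. For $0\le y_1\le y_2\le m$ and large $m$,
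\[
\int_{y_1}^{y_2}|\log y|\,dy\le3(y_2-y_1)\log m+m^{-2}.
\]
Applying this to each coordinate, we obtain
\begin{equation}\label{Herr}
|H(x)-H(ux^*)|\le C\sqrt m\,|\delta|\log m+C/m\le C(m\mu)^{2/3}\log m=o(m\mu).
\end{equation}

Next we show that $L'=L+o_P(1)$. In case (II),
\[
L'=-\log\varrho-\frac{\sum_jU_j\log U_j}{\sum_jU_j}.
\]
The ratio tends to the mean logarithm of a Rayleigh variable, which is $\ell_0$. In case (I), let $u_0$ be the value of $u$ at $x(0)$. By (\ref{thin}), $u_0=|x(0)|/|x^*|+o(1)$ and $H(x(0))=-\sum_jx_j(0)=-u_0\|x^*\|_1+o(m)$. Comparing this with (\ref{Hline}), by means of (\ref{Herr}) with $\mu=1$, gives $L'=\log u_0+o_P(1)$. In both cases $L$ is bounded on the instances we have retained.

\begin{proof}[Proof of Theorem \ref{traj}]
After discarding an event of vanishing probability, the terms $o_P(1)$ above are bounded by a deterministic null sequence. The rest of the argument is deterministic. It suffices to show that every sequence of retained instances and admissible times has a subsequence along which the errors in (\ref{t1})--(\ref{t3}) are as stated. Put $\mu=1/\tau$, so that $m^{-1+\kappa}/C\le\mu\le C$. Pass to a subsequence along which $(p,q,\chi,L,\mu)$ converges. The limit of $\mu$ may be zero.

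Introduce the magnified coordinates $\vartheta=\theta/\mu$ and $\zeta=z/\mu^2$. In these coordinates, (\ref{reduced}) becomes the problem of minimizing
\[
\Phi_\mu(\vartheta,\zeta)=\zeta+\frac{\varphi(1+\mu\vartheta)-\varphi(1)}{\mu}
\]
over the set
\[
\cc_\mu=\{\zeta\ge0,\ \ \vartheta^2+(\mu\zeta+\chi\vartheta)^2\le2\Lambda\zeta(1+\mu\vartheta)\}.
\]
Both extend continuously to $\mu=0$, with $\Phi_0=\zeta-L\vartheta$. Let $\Phi_\infty$ and $\cc_\infty$ correspond to the limiting parameters.

The set $\cc_\infty$ is closed and convex, since it is defined by bounding the norm of a linear function by the concave function $\sqrt{2\Lambda\zeta(1+\mu\vartheta)}$. It contains points where both defining inequalities are strict, namely $(0,\zeta)$ with small $\zeta>0$, and such points are therefore dense in it. The function $\Phi_\infty$ has a unique minimizer $\Omega$ on $\cc_\infty$. If the limit of $\mu$ is positive, this follows from coercivity, strict convexity in $\vartheta$ and strict monotonicity in $\zeta$. If it is zero, then
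\begin{equation}\label{Omega}
\Omega=\Bigl(\frac{L\Lambda}{1+\chi^2},\ \frac{L^2\Lambda}{2(1+\chi^2)}\Bigr).
\end{equation}
In both cases the quadratic inequality is an equality at $\Omega$, since otherwise $\zeta$ could be decreased.

Because $z_0=o(\mu^2)$, Theorem \ref{shape} has two consequences. By (a), every finite limit of magnified shadows of feasible points lies in $\cc_\infty$. By (b), and by the density just noted, every point of $\cc_\infty$ is such a limit. By (\ref{var}), $x(t)$ minimizes on $P$ the convex function
\[
\Psi(x)=\frac{H(x)-H(x^*)+t\sqrt m\,z}{\mu\|x^*\|_1}.
\]
By (\ref{Hline})--(\ref{Herr}), $\Psi(x)=\Phi_\mu(\vartheta,\zeta)+o(1)$, uniformly over feasible points whose magnified shadows stay in a bounded set.

Choose feasible points $x'$ whose magnified shadows tend to $\Omega$. Suppose that, along a subsequence, the magnified shadow of $x(t)$ stays at distance at least $\lambda>0$ from $\Omega$. On the segment from $x'$ to $x(t)$ there is then a point $x''$ whose magnified shadow is at distance exactly $\lambda$ from $\Omega$. Convexity gives $\Psi(x'')\le\Psi(x')$. Passing to a limit, we obtain a second minimizer of $\Phi_\infty$ on $\cc_\infty$, which is impossible. Hence the magnified shadow of $x(t)$ tends to $\Omega$. The same argument, with $\cc_\mu$ and $\Phi_\mu$ in place of $P$ and $\Psi$, shows that $(\theta_\tau/\mu,z_\tau/\mu^2)\to\Omega$.

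This proves (\ref{t2}). It also proves (\ref{t1}), since $|\delta|/(\mu|x^*|)\le C(m\mu)^{-1/3}\to0$. Finally, divide (\ref{outer}) by $\mu^2$ and evaluate it at $x(t)$. The quantities $Q/\mu^2$ and $2\Lambda u\bar z/\mu^2$ have the same limit, because $\Omega$ lies on the conic. The remaining square must therefore tend to zero, which is (\ref{t3}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{time}]
For $t\ge t_m$ we have $\mu\to0$, so (\ref{Omega}) applies:
\[
\tau\theta_\tau=\frac{L\Lambda}{1+\chi^2}+o_P(1),\qquad
\tau^2z_\tau=\frac{L^2\Lambda}{2(1+\chi^2)}+o_P(1).
\]
Insert these and (\ref{tau}) into (\ref{t1})--(\ref{t3}). Using
\[
\frac{m\Lambda}{p^2(1+\chi^2)}=(n-m)W,
\]
we obtain (\ref{p1})--(\ref{p3}).

To prove (\ref{Teps}) we must also exclude a late departure from the ball. Let $t_1=m^{3/2-\kappa/2}$. By (\ref{p2}), applied with $\kappa/2$, and by monotonicity, $z=O_P(m^{-2+\kappa})$ uniformly for $t\ge t_1$. For such $t$, inequality (\ref{outer}) gives $\theta^2\le O_P(m^{-2+\kappa})\,u(1+u)$, which forces $u=1+o_P(1)$. Then (\ref{outer}) and (\ref{thin}) give
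\begin{equation}\label{late}
\sup_{t\ge t_1}|x_\cn(t)|=O_P(m^{-1+\kappa/2}),\qquad
\sup_{t\ge t_1}|x(t)-x^*|=O_P(m^{-1/2+\kappa/2})=o_P(\epsilon).
\end{equation}
Now fix $\lambda>0$. The assumptions on $\epsilon$ imply $\sqrt m\ll(n-m)/\epsilon\ll t_1$. So (\ref{p1}), again with $\kappa/2$, holds uniformly for $\lambda(n-m)/\epsilon\le t\le t_1$. Together with (\ref{late}) this yields
\[
\Bigl|\frac{\epsilon T_\epsilon}{n-m}-\sqrt{2/\pi}\,|L|W\Bigr|\le\lambda+o_P(1).
\]
Since $\lambda$ is arbitrary, (\ref{Teps}) follows.
\end{proof}

The proof of Theorem \ref{traj} shows that $\tau\theta_\tau$ and $\tau^2z_\tau$ are bounded, so that $|x_\cn(t)|=O_P(\sqrt m/t)$ uniformly for $\sqrt m\le t\le t_1$. With (\ref{late}), this proves the remaining statement of the main text: for fixed $\epsilon$, all non-basic variables stay below $\epsilon$ after a time $O_P(\sqrt n)$.

\end{document}
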